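# NULL SETS OF SLOPES AND THE INVERSE SUBGRADIENT FORMULA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Rockafellar and Loewen showed that horizontal normals may be discarded from the proximal analysis of an epigraph. We ask what happens when an arbitrary null set $Z$ of slopes is discarded. Let $V$ be locally Lipschitz near the closure of a bounded open set $\Omega\subset\mathbf R^n$, and let $\zeta$ be a proximal or Fréchet subgradient at $x\in\Omega$. We prove that $x$ lies in the closed convex hull of points where $\zeta$ is a Clarke subgradient, each of which either lies on the boundary of $\Omega$ or is a limit of points carrying Clarke subgradients that avoid $Z$ and tend to $\zeta$. The formula extends to reflexive Banach spaces when $\partial V$ satisfies Browder's condition $(S)_+$. It implies that, in every dimension, the level sets of a continuous gradient with null range lie in the convex hulls of their boundary points. The proof also gives interior points of subgradient ranges under $(S)_+$, and quantitative estimates in $\mathbf R^n$.

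Key words: proximal subgradients, generalized gradients, gradient ranges, developable graphs.
AMS Subject Classification: 49J52, 26B05, 58E05.

The formulas of nonsmooth calculus are useful largely because of what they allow us to ignore. Clarke's gradient formula ignores any null set of points. The proximal subgradient formula, due to Rockafellar [17] in $\mathbf R^n$ and established by Loewen [15] for the given norm of a suitable reflexive space, ignores one particular null set of normals: the horizontal ones. This paper shows that any null set of slopes can be ignored, provided that the convex hull is taken among the base points. The result is a counterpart of Clarke's formula for the inverse of the generalized gradient, and we call it the inverse subgradient formula.

There are three sections. The first describes the formula in $\mathbf R^n$ and relates it to earlier work. The second proves it for locally Lipschitz functions on a reflexive space, under a compactness condition that is automatic in finite dimensions. The third treats closed sets, functions with small gradient range, and quantitative estimates.

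## 1. Introduction.

DEFINITION 1.1. *Let $V$ be locally Lipschitz on an open subset of a Banach space $X$, with Clarke generalized gradient $\partial V$. A functional $\zeta\in X^*$ is a Fréchet subgradient of $V$ at $x$ if $V(y)\ge V(x)+\langle\zeta,y-x\rangle-o(\|y-x\|)$. Its contact set is*

$$K(x,\zeta)=\{y:\ \zeta\in\partial V(y),\ V(y)=V(x)+\langle\zeta,y-x\rangle\}.\tag{1.1}$$

The contact set contains $x$. When the norm is Fréchet differentiable, every proximal subgradient in the sense of [15] is a Fréchet subgradient. We use the calculus of $\partial V$, and of the generalized directional derivative $V^\circ$, as presented in [6].

Let $X=\mathbf R^n$. For any null set $N$, Clarke's formula [6, Theorem 2.5.1] reads

$$\partial V(x)=\operatorname{co}\{\lim\nabla V(x_i):\ x_i\to x,\ x_i\notin N\}.\tag{1.2}$$

Our result exchanges points and slopes. In its simplest case $V$ is $C^1$ on $\mathbf R^n$, the level set $(\nabla V)^{-1}(\zeta)$ is bounded, and $Z$ is any null set. Then

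$$\operatorname{co}\,(\nabla V)^{-1}(\zeta)=\operatorname{co}\{\lim x_i:\ \nabla V(x_i)\to\zeta,\ \nabla V(x_i)\notin Z\}.\tag{1.3}$$

For convex $V$ this is (1.2) applied to the conjugate function. Without convexity the conjugate no longer describes the inverse of $\nabla V$, and it is not even evident that the right side of (1.3) is nonempty. The solutions of $\nabla V=\zeta$ may all be degenerate, and their total degree may be zero. The gradient structure is essential: the smooth map $y\mapsto(|y|^2,0)$ of the plane has null range and an isolated zero.

Two lines of earlier work are close to (1.3). The first concerns gradient ranges. It arose from the study by Borwein, Fabian, Kortezov and Loewen [2], and asked whether the gradient range of a $C^1$ bump function on $\mathbf R^n$ is the closure of its interior. Hu [11] recently proved that it is, by a Hamiltonian displacement argument, and also treated arbitrary $C^1$ functions away from their asymptotic gradient values. Those conclusions concern the range. Formula (1.3) also locates the base points, and its general form, Theorem 2.7, applies when the level set runs out to the boundary of the region considered. Along the way we extend the existence of interior points to Lipschitz functions satisfying $(S)_+$ on reflexive spaces (Theorem 2.8). In $\mathbf R^n$, under a proximal inequality, we find a ball of explicit radius in the range (Theorem 3.3).

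The second line concerns functions whose entire gradient range is small. For $C^2$ functions, Hartman and Nirenberg [9] showed that a degenerate Hessian produces flat pieces in the level sets of the gradient. Pogorelov [16] proved developability for $C^1$ functions of two variables with null gradient range. Korobkov weakened the planar hypothesis to empty interior [13], and treated one-dimensional ranges in several variables [14]. Jerrard and Pakzad [12] obtained developability in $\mathbf R^n$ for Hessians of rank at most $k$, assuming $W^{2,p}$ regularity with $p\ge\min\{2k,n\}$.

Theorem 3.2 assumes only that $V$ is $C^1$ and that its gradient range is $\mathcal H^{k+1}$-null. It shows that every section of a contact set by a $(k+1)$-plane lies in the convex hull of its boundary points. Thus contact sets have dimension at least $n-k$, and are flat wherever they are continuous graphs of that dimension. We do not decide whether contact sets of arbitrary topological complexity must contain segments.

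Our starting point is the central step of [15]. If every nearby normal were horizontal, a certain Lipschitz function of height would have derivative zero, and so would be constant. Lemma 2.5 is a homological version of that step, in which a null set of exceptional parameters is allowed. Lemma 2.4 then passes from affine test functions to their maxima. Its subdivision argument follows the classical proof of the Jordan–Brouwer theorem [10, Proposition 2B.1], and is related to Aumann's characterization of convexity by plane sections [1]. Measuring a homology class by the shift needed to kill it is an idea from persistence theory [5]. For a different use of the homology of linearly perturbed functions, see Guerra and Tione [8].

## 2. The inverse subgradient formula.

In this section $X\ne\{0\}$ is a reflexive Banach space with open unit ball $B$, the set $\Omega\subset X$ is bounded and open, and $V$ is locally Lipschitz on an open set containing $\overline\Omega$. We impose the following form of Browder's condition $(S)_+$ [3].

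**(S)** *If $y_i\in\overline\Omega$ converges weakly to $y$, the sequence $\zeta_i\in\partial V(y_i)$ is bounded, and $\limsup\langle\zeta_i,y_i-y\rangle\le0$, then $y_i\to y$ in norm.*

This is automatic in finite dimensions. It holds for $V=\|\cdot\|^p$, $p>1$, if the norm is locally uniformly convex, because the subgradient inequality gives $\limsup\|y_i\|\le\|y\|$. It survives the addition of a $C^1$ function whose derivative maps bounded sets to relatively compact sets. Reflexivity, (S), and the closedness of the graph of $\partial V$ give:

**(P)** *If $y_i\in\overline\Omega$, $\zeta_i\in\partial V(y_i)$ and $\zeta_i\to\zeta$ in norm, then a subsequence of $(y_i)$ converges in norm to some $y\in\overline\Omega$, and $\zeta\in\partial V(y)$.*

DEFINITION 2.1. *A set $Z\subset X^*$ is negligible if, for every nonzero $e\in X^*$, there is a dense set of $\xi\in X^*$ for which $\{s\in\mathbf R:\xi+se\in Z\}$ has measure zero.*

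By Fubini's theorem, Lebesgue null sets in $\mathbf R^n$ are negligible, as are Borel Haar null sets when $X^*$ is separable.

We begin by trapping a Fréchet subgradient with finitely many linear perturbations.

LEMMA 2.2. *Suppose that $0\in\Omega$, $V(0)=0$, and $0$ is a Fréchet subgradient of $V$ at $0$. Let $\delta>0$. For every sufficiently small $r>0$ there are $\beta\in(0,\delta r]$ and functionals $\xi_0,\dots,\xi_m$ of norm at most $\delta$ such that*

$$V\ge-\delta r\ \text{ on } r\overline B,\qquad \max_j\,(V-\xi_j)\ge\beta\ \text{ on }\{\|y\|=r\}.\tag{2.1}$$

PROOF. Take $r$ so small that $r\overline B\subset\Omega$, that $V$ is Lipschitz near $r\overline B$, and that $V(y)\ge-\delta\|y\|/2$ on $r\overline B$.

Suppose that $z_i\in r\overline B$ converges weakly to $y$ and that $\inf\|z_i-y\|>0$. The functions $\varphi_i(\theta)=V(y+\theta(z_i-y))$ are uniformly Lipschitz on $[0,1]$. For almost every $\theta>0$ they are all differentiable, and $\varphi_i'(\theta)=\langle\zeta_i,z_i-y\rangle$ for some $\zeta_i\in\partial V(y+\theta(z_i-y))$. Applying (S) to subsequences shows that $\liminf\varphi_i'(\theta)>0$. Fatou's lemma now gives $\liminf V(z_i)>V(y)$.

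In particular $V$ is weakly sequentially lower semicontinuous on $r\overline B$. Treating $y=0$ and $y\ne0$ separately, we obtain

$$\|z_i\|=r,\ \ z_i\to y\text{ weakly}\quad\Longrightarrow\quad\liminf V(z_i)>-\delta\|y\|.\tag{2.2}$$

For each $y\in r\overline B$ choose $\xi_y$ with $\|\xi_y\|\le\delta$ and $\langle\xi_y,y\rangle=-\delta\|y\|$. By (2.2), no sequence in the bounded set

$$\{(z,\max\{V(z)-\langle\xi_y,z\rangle,0\}):\ \|z\|=r\}\subset X\times\mathbf R$$

converges weakly to $(y,0)$. In a reflexive space, the weak closure of a bounded set consists of limits of sequences [7]. Hence $V-\xi_y$ has a positive lower bound on the part of the sphere in some weak neighbourhood of $y$. Finitely many such neighbourhoods cover $r\overline B$, and (2.1) follows. ∎

For the next two lemmas, fix $\beta>0$ and a Lipschitz function $\kappa:X\to[0,1]$ of rank $L$. Put $M=\{\kappa>0\}$. All sublevel sets are taken in $M$, and homology is singular homology with integer coefficients.

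DEFINITION 2.3. *For continuous $u:M\to\mathbf R$, let*

$$P(u)=(\{u<\beta\kappa\},\{u<0\}),\qquad H(u)=H_*(P(u)).$$

*If $u\ge u'$, inclusion induces a map $H(u)\to H(u')$. For $\tau>0$, we call $u$ $\tau$-trivial if $H(u)\to H(u-\tau)$ is zero in every degree.*

LEMMA 2.4. *Let $u_0,\dots,u_m$ be continuous on $M$. Suppose that $u-t$ is $\tau$-trivial whenever $u\in\operatorname{co}\{u_0,\dots,u_m\}$ and $0\le t\le(2^m-1)\tau$. Then $\max_j u_j$ is $2^m\tau$-trivial.*

PROOF. We use induction on $m$, the case $m=0$ being the hypothesis. For $m\ge1$ put $T=2^{m-1}\tau$ and

$$w_\theta=\max\{u_0,\dots,u_{m-2},\ (1-\theta)u_{m-1}+\theta u_m\},\qquad 0\le\theta\le1.$$

By induction, both $w_\theta$ and $w_\theta-T$ are $T$-trivial.

For $I=[a,b]\subset[0,1]$ write $w_I=\max\{w_a,w_b\}$. Since $w_\theta(y)$ is monotone in $\theta$ for each $y$, we have $w_J\le w_I$ when $J\subset I$. We refer to the induced map in homology as restriction to $J$. The same monotonicity gives, for $a\le\theta\le b$,

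$$\max\{w_{[a,\theta]},w_{[\theta,b]}\}=w_{[a,b]},\qquad\min\{w_{[a,\theta]},w_{[\theta,b]}\}=w_\theta.$$

Thus the open pairs $P(w_{[a,\theta]}-t)$ and $P(w_{[\theta,b]}-t)$ have intersection $P(w_{[a,b]}-t)$ and union $P(w_\theta-t)$. The relative Mayer–Vietoris sequence [10, Section 2.2] yields the exact sequence

$$H_{q+1}(w_\theta-t)\xrightarrow{\ \Delta\ }H_q(w_{[a,b]}-t)\longrightarrow H_q(w_{[a,\theta]}-t)\oplus H_q(w_{[\theta,b]}-t).\tag{2.3}$$

It is natural under increasing $t$ and under shrinking $[a,b]$.

Take $z\in H_q(w_{[0,1]})$, and let $z'$ be its image in $H_q(w_{[0,1]}-T)$. The restriction of $z'$ to any single point $\theta$ vanishes, because $w_\theta$ is $T$-trivial. As $I$ shrinks through relative neighbourhoods of $\theta$, the open pairs $P(w_I-T)$ increase to $P(w_\theta-T)$. Chains have compact support, so $z'$ already vanishes on one such $I$. There is therefore a partition $0=\theta_0<\dots<\theta_N=1$ on each interval of which $z'$ vanishes.

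Let $\Delta_i$ be the map in (2.3) for $[a,b]=[0,1]$, $\theta=\theta_i$ and $t=T$. Every class in its image vanishes on $[0,\theta_i]$ and on $[\theta_i,1]$, hence on every interval of the partition. We claim that $z'$ is a sum of such classes.

Start with $z_1=z'$. Suppose that $i<N$ and that $z_i$ vanishes on $[0,\theta_i]$ and on every interval of the partition. By (2.3), the restriction of $z_i$ to $[0,\theta_{i+1}]$ equals $\Delta\omega_i$ for some $\omega_i\in H_{q+1}(w_{\theta_i}-T)$. By naturality, $z_{i+1}=z_i-\Delta_i\omega_i$ vanishes on $[0,\theta_{i+1}]$. It still vanishes on every interval of the partition. We arrive at $z_N=0$, so $z'=\sum\Delta_i\omega_i$.

Each $\omega_i$ is killed by a further shift of $T$, because $w_{\theta_i}-T$ is $T$-trivial. Hence $z$ has zero image in $H_q(w_{[0,1]}-2T)$. Since $w_{[0,1]}=\max_j u_j$, the lemma follows. ∎

LEMMA 2.5. *Let $u$ be locally Lipschitz on $M$ and let $\tau>0$. For $s\in[0,\beta]$ put*

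$$\gamma(s)=\inf\{\|\eta\|:\ \eta\in\partial(u-s\kappa)(y),\ y\in M,\ 0\le u(y)\le\beta+\tau\}.$$

*If $\Sigma=\{s\in[0,\beta]:\gamma(s)=0\}$ has measure less than $\tau$, then $u$ is $\tau$-trivial.*

PROOF. The function $\gamma$ is Lipschitz or identically $+\infty$, so $\Sigma$ is compact. Write

$$A(s,t)=\{u<s\kappa+t\},\qquad Q(s,s';t)=H_*(A(s',t),A(s,t))\quad(s\le s').$$

We need two facts.

(a) *The map $Q(s,s';t)\to Q(s,s';t+s'-s)$ is zero.* Indeed, $\kappa\le1$ implies $A(s',t)\subset A(s,t+s'-s)$.

(b) *If $[s,s']\subset[0,\beta]$ misses $\Sigma$ and $0\le t\le\tau$, then $Q(s,s';t)=0$.*

To prove (b) we use Chang's deformation construction [4]. Choose $c>0$ with $\gamma>2c$ on $[s,s']$. Put $h=(u-t)/\kappa$ on $M$, and let $D=\{s\le h\le s'\}$. At a point $y\in D$ we have $0\le u(y)\le\beta+\tau$. The product rule, applied to $h-h(y)=\kappa^{-1}(u-t-h(y)\kappa)$, gives

$$\kappa(y)\,\partial h(y)\subset\partial(u-h(y)\kappa)(y).$$

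Every element of this set has norm greater than $2c$. By separation there is a unit vector $v_y$ with $\kappa(y)h^\circ(y;v_y)<-c$. By upper semicontinuity this inequality persists, with the same vector, near $y$. Use the zero vector on $M\setminus D$, and combine these choices by a locally Lipschitz partition of unity. Since $h^\circ$ is sublinear in the direction, we obtain a locally Lipschitz field $v:M\to\overline B$ such that

$$\kappa(y)h^\circ(y;v(y))\le0\ \text{ on }M,\qquad \kappa(y)h^\circ(y;v(y))\le-c\ \text{ on }D.$$

A solution of $\dot y=\kappa(y)v(y)$ has speed at most one, and along it $\kappa$ decays no faster than exponentially with rate $L$. It therefore exists in $M$ for all positive time. Along it $h$ is nonincreasing, and decreases at rate at least $c$ while the solution is in $D$. The flow thus preserves the pair $(\{h<s'\},\{h<s\})$, and carries the first set into the second in any time greater than $(s'-s)/c$. This proves (b).

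Now choose a partition $0=s_0<\dots<s_N=\beta$ whose closed intervals meeting $\Sigma$ have total length less than $\tau$. Let $t_i$ be the total length of those among them that lie in $[s_i,\beta]$. Take $z\in Q(0,\beta;0)=H(u)$. We show by descending induction that the image of $z$ in $Q(0,\beta;t_i)$ comes from $Q(0,s_i;t_i)$.

This is clear for $i=N$. Given such a class for $i\ge1$, move it to level $t_{i-1}$. By (a) or (b), it has zero image in the last term of the exact sequence

$$Q(0,s_{i-1};t_{i-1})\to Q(0,s_i;t_{i-1})\to Q(s_{i-1},s_i;t_{i-1}),$$

so it comes from the first term. For $i=0$ the group $Q(0,0;t_0)$ is zero. Since $t_0<\tau$, the image of $z$ in $Q(0,\beta;\tau)=H(u-\tau)$ vanishes. ∎

The two lemmas combine into the following estimate, which does not use (S).

PROPOSITION 2.6. *Let $\kappa:X\to[0,1]$ be Lipschitz, with $M=\{\kappa>0\}\subset RB$ and $\kappa\ge\lambda>0$ on $r\overline B$. Let $V$ be locally Lipschitz on $M$, with $V(0)=0$. Suppose that (2.1) holds with $0<\beta\le\delta r$ and $\|\xi_j\|\le\delta$ for $0\le j\le m$. Put $\tau=2^{-m-2}\lambda\beta$.*

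*Then there is a ball $W\subset\{\|\xi\|\le2\delta\}$ of radius $\tau/(2R)$ with the following property. For each $\xi\in W$, the inclusion*

$$\xi\in\operatorname{cl}\bigcup\{\partial(V-s\kappa)(y):\ y\in M,\ |V(y)|\le5\delta R\}\tag{2.4}$$

*holds for a set of $s\in[0,\beta]$ of measure at least $\tau$. The closure is in norm.*

PROOF. Let $G=\max_j(V-\xi_j)$ and $\mu=\inf_{r\overline B}G$, so that $-2\delta r\le\mu\le0$. Put

$$T=\lambda\beta/2=2^m(2\tau),\qquad u=G-\mu+T.$$

Choose $y_0\in r\overline B$ with $G(y_0)<\mu+T$. Then $u(y_0)<\beta\kappa(y_0)$, so $y_0$ defines a class in $H_0(u)$. In the pair

$$P(u-T)=(\{G<\mu+\beta\kappa\},\{G<\mu\}),$$

the first set misses the sphere of radius $r$, and the second misses $r\overline B$. The path component of $y_0$ in the first set therefore misses the second. Hence the class of $y_0$ survives, and $u$ is not $T$-trivial.

By Lemma 2.4 there are $\xi^*\in\operatorname{co}\{\xi_j\}$ and $t\in[0,T-2\tau]$ such that $u^*=V-\xi^*-\mu+T-t$ is not $2\tau$-trivial. Let $W$ be the ball of radius $\tau/(2R)$ about $\xi^*$. This radius is at most $\delta$. For $\xi\in W$ define

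$$u'=u^*-(\xi-\xi^*)-\tau/2.$$

On $M$ we have $u^*\ge u'$ and $u'-\tau\ge u^*-2\tau$. Thus the nonzero map $H(u^*)\to H(u^*-2\tau)$ factors through $H(u')\to H(u'-\tau)$, and $u'$ is not $\tau$-trivial. Its set $\Sigma$ in Lemma 2.5 must have measure at least $\tau$.

Finally, $u'=V-\xi+c$ with $0\le c\le T+|\mu|\le\frac52\delta R$. Also $|\xi|\le2\delta R$ on $M$, and $\beta+\tau\le2\delta R$. So $0\le u'(y)\le\beta+\tau$ implies $|V(y)|\le5\delta R$, and every $s\in\Sigma$ satisfies (2.4). ∎

We can now prove the main result.

THEOREM 2.7 (inverse subgradient formula). *Let $X$ be reflexive, let $\Omega\subset X$ be bounded and open, and let $V$ be locally Lipschitz near $\overline\Omega$ and satisfy (S). Let $\zeta$ be a Fréchet subgradient of $V$ at $x\in\Omega$, and let $Z\subset X^*$ be negligible. Put $K=K(x,\zeta)\cap\overline\Omega$, and let $K_Z$ consist of those $y\in K$ for which there are sequences*

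$$y_i\in\Omega,\quad\zeta_i\in\partial V(y_i)\setminus Z,\quad\|y_i-y\|\to0,\quad\|\zeta_i-\zeta\|\to0.$$

*Then*

$$x\in\overline{\operatorname{co}}\,[\,K_Z\cup(K\cap\operatorname{bdry}\Omega)\,].\tag{2.5}$$

The set in brackets is compact by (P), so the closure is superfluous in $\mathbf R^n$. Applying (2.5) at every point of a level set gives (1.3).

PROOF. After translating and subtracting an affine function, we may assume $x=0$, $V(0)=0$ and $\zeta=0$. Let $E$ be the set in brackets, and suppose that (2.5) fails. By separation there is a continuous affine function $\ell$, with nonzero slope $e$, such that

$$\ell(0)>0,\qquad\ell<0\text{ on }E,\qquad\ell\le1\text{ on }\Omega.$$

Such a function also exists if $E$ is empty.

Write $d(y)=\operatorname{dist}(y,X\setminus\Omega)$. There is $\epsilon>0$ such that, for $y\in\overline\Omega$ and $\eta\in\partial V(y)$,

$$\ell(y)\ge0,\ \ |V(y)|\le\epsilon,\ \ \|\eta\|\le\epsilon\quad\Longrightarrow\quad d(y)>\epsilon\ \text{ and }\ \eta\in Z.\tag{2.6}$$

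Otherwise (P), applied to counterexamples with $\epsilon\to0$, would produce a point of $E$ at which $\ell\ge0$.

Define

$$\kappa=\max\{0,\min\{\ell,d/\epsilon\}\}.$$

This function takes values in $[0,1]$ and has some Lipschitz rank $L\ge\|e\|$. Moreover $M=\Omega\cap\{\ell>0\}$, and $\kappa=\ell$ near every point of $M$ at which $d>\epsilon$. By (2.6), the origin is such a point.

Choose $R$ with $\Omega\subset RB$, and then $\delta>0$ so small that

$$5\delta R\le\epsilon,\qquad2\delta+\delta RL<\epsilon.$$

Apply Lemma 2.2 with $r$ so small that $\kappa\ge\ell(0)/2$ on $r\overline B$. Let $W$ and $\tau$ be given by Proposition 2.6.

Fix $\xi\in W$ and $s\in[0,\beta]$ satisfying (2.4). There are $y_i\in M$ with $|V(y_i)|\le\epsilon$, and $\eta_i\in\partial(V-s\kappa)(y_i)$ with $\eta_i\to\xi$. By the sum rule, $\partial V(y_i)$ contains an element within $sL\le\delta RL$ of $\eta_i$. For large $i$ this element has norm less than $\epsilon$, so (2.6) gives $d(y_i)>\epsilon$. Hence $\kappa=\ell$ near $y_i$, and $\eta_i+se\in\partial V(y_i)$.

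By (P), $\xi+se\in\partial V(y)$ at some $y\in\overline\Omega$ with $\ell(y)\ge0$ and $|V(y)|\le\epsilon$. Since $\|\xi+se\|<\epsilon$, a second use of (2.6) yields

$$\xi+se\in Z\cap\partial V(\Omega).\tag{2.7}$$

Thus, for every $\xi$ in the ball $W$, the set $\{s:\xi+se\in Z\}$ contains a set of measure at least $\tau$. This contradicts the negligibility of $Z$. ∎

THEOREM 2.8. *Let $X,\Omega,V,x,\zeta$ be as in Theorem 2.7. If $K(x,\zeta)$ misses the boundary of $\Omega$, then $\zeta$ belongs to the norm closure of the interior of $\partial V(\Omega)$.*

PROOF. Normalize as before. By (P), implication (2.6) holds for some $\epsilon>0$ with $\ell\equiv1$ and $Z=X^*$. The argument leading from (2.6) to (2.7) applies with $e=0$, and gives $W\subset\partial V(\Omega)$. The ball $W$ lies within $2\delta$ of the origin, and $\delta$ may be arbitrarily small. ∎

REMARK 1. Consider $-\Delta_pu=g(u)+h$ in $W_0^{1,p}(D)$, where $D$ is a bounded domain, $1<p<\infty$, and $g$ is continuous with subcritical growth. Its energy satisfies (S), by the observations following that condition. Suppose that the solution set for $h=h_0$ is nonempty and bounded. Theorem 2.8 gives open sets of solvable right-hand sides arbitrarily near $h_0$. Theorem 2.7 places every solution in the closed convex hull of limits of solutions whose data tend to $h_0$ and avoid any prescribed Borel Haar null set. No nondegeneracy or degree condition is required.

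REMARK 2. A closed nowhere dense set cannot replace the negligible set in (2.5). Let $F\subset\mathbf R$ be compact and nowhere dense, with a density point $t_0$. Put

$$g(t)=\int_0^t1_{\mathbf R\setminus F},\qquad V(y_1,y_2)=y_1y_2-g(y_2),\qquad Z=F\times\mathbf R.$$

At $x=(0,t_0)$ the function $V$ has derivative $\zeta=(t_0,0)$. For a large disc $\Omega$ we find $K=[0,1]\times\{t_0\}$, but $K_Z=\{(1,t_0)\}$.

Nor can (S) be omitted. On $\ell_2$, the function $V(y)=\sum2^{-j}y_j^2$ has $K(0,0)=\{0\}$. Its gradient range is $\sigma$-compact and hence negligible.

## 3. Consequences in finite dimensions.

From now on the norm is Euclidean. For a nonempty closed set $C$, let $d_C$ be the distance function and $\pi_C$ the metric projection. A vector $\zeta$ is a proximal normal at $c$ if $c\in\pi_C(c+t\zeta)$ for some $t>0$. Our first consequence needs no regularity of $C$.

THEOREM 3.1. *Let $\zeta\ne0$ be a proximal normal to a closed set $C\subset\mathbf R^n$ at $c$, and let $T$ be the hyperplane through $c$ orthogonal to $\zeta$. Given a null set $Z$, let $C_Z$ consist of the points $c'\in C$ for which there are $y_i\to c'$, $z_i\in\operatorname{co}\pi_C(y_i)$ and $\lambda_i>0$ with*

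$$\lambda_i(y_i-z_i)\notin Z,\qquad\lambda_i(y_i-z_i)\to\zeta.$$

*Then, for every bounded open set $\Omega$ containing $c$,*

$$c\in\operatorname{co}\big[\,T\cap\overline\Omega\cap\big(C_Z\cup(C\cap\operatorname{bdry}\Omega)\big)\big].$$

PROOF. The function $V_\lambda=\lambda d_C^2/2$ has $\partial V_\lambda(y)=\lambda(y-\operatorname{co}\pi_C(y))$. For large $\lambda$, the point $x_\lambda=c+\zeta/\lambda$ lies in $\Omega$ and has $c$ as its only nearest point. Hence $\nabla V_\lambda(x_\lambda)=\zeta$.

By Theorem 2.7 and Carathéodory's theorem, $x_\lambda$ is a convex combination of $n+1$ points from the bracketed set in (2.5). Each such point $y$ satisfies

$$\frac\lambda2d_C(y)^2=\frac{|\zeta|^2}{2\lambda}+\langle\zeta,y-x_\lambda\rangle.$$

The right side is bounded and nonnegative. Let $\lambda\to\infty$ along a sequence for which the points and weights converge. A diagonal argument places the limit points in $C_Z\cup(C\cap\operatorname{bdry}\Omega)$. They all satisfy $\langle\zeta,y-c\rangle\ge0$, and their weighted mean is $c$. Those with positive weight therefore lie in $T$. ∎

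REMARK 3. Rockafellar's theorem, which is the Euclidean case of [15, Theorem 2.4], corresponds to taking a hyperplane for $Z$. Let $E\subset\mathbf R^n\times\mathbf R$ be the epigraph of a lower semicontinuous function vanishing at $0$. Suppose that $|z|=1$ and $(0,0)\in\pi_E(z,0)$. The function

$$F(y,t)=d_E(y,t)+2|y-z/2|^2$$

has gradient $(z,0)$ at $x=(z/2,0)$. For $t\le0$ we have $d_E(z,t)\ge1$, and so

$$F(z/2+w,t)\ge1-|z/2-w|+2|w|^2\ge\tfrac12+\langle z,w\rangle+|w|^2.$$

A contact point with $t\le0$ must have $w=0$ and $d_E(z/2,t)=\frac12$. This forces $(0,t)\in E$, hence $t=0$. Thus every contact point other than $x$ has $t>0$, and (2.5) gives $x\in K_Z$ for $Z=\mathbf R^n\times\{0\}$. Off $E$, the set $\partial d_E$ is the convex hull of the unit perpendiculars from nearest points. Some of these perpendiculars are therefore nonhorizontal at points tending to $x$. They tend to $(z,0)$, and their base points tend to $(0,0)$. Because of (S), this argument does not recover the infinite-dimensional theorem of [15].

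We next take $Z$ to be the entire gradient range.

THEOREM 3.2. *Let $V$ be $C^1$ on an open set $U\subset\mathbf R^n$, and suppose that $\mathcal H^{k+1}(\nabla V(U))=0$, where $1\le k\le n-1$. Let $K\subset U$ be any contact set of $V$.*

(a) *If $x\in K\cap\Omega$, where $\Omega$ is bounded and open with $\overline\Omega\subset U$, then every affine $(k+1)$-plane $\Pi$ through $x$ satisfies*

$$x\in\operatorname{co}(K\cap\Pi\cap\operatorname{bdry}\Omega).\tag{3.1}$$

(b) *There is $c_n>0$ such that $\mathcal H^{n-k}(K\cap(x+\rho B))\ge c_n\rho^{n-k}$ whenever $x\in K$ and $x+\rho B\subset U$.*

(c) *Let $D\subset\mathbf R^{n-k}$ be open and convex, let $N\subset\mathbf R^k$ be open, and let $D\times N\subset U$. If $K\cap(D\times N)$ is the graph of a continuous map $\varphi:D\to N$, then $\varphi$ is affine.*

(d) *Let $k=n-1$, and fix a family of parallel hyperplanes. With countably many exceptions, each point isolated in its hyperplane section of $K$ has a neighbourhood in which $K$ is a straight segment. If $K$ has $\sigma$-finite length, points with such a neighbourhood are dense in $K$.*

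PROOF. Every point of $K$ has $K$ as its contact set. For $k=n-1$, statement (a) is Theorem 2.7 with $Z=\nabla V(U)$.

For smaller $k$ we use a covering estimate. If $Y$ is a subset of the unit sphere and $1\le j<n$, the linear maps $A:\mathbf R^n\to\mathbf R^j$ with $\|A\|\le1$ and $Y\cap\ker A\ne\emptyset$ have outer measure at most $C_n\mathcal H^j(Y)$. Indeed, if $\ker A$ meets a set of diameter $\rho$ containing a unit vector $y$, then $|Ay|\le\rho$. The maps satisfying this inequality have measure $O(\rho^j)$.

Let $\zeta=\nabla V(x)$, and let $Y$ be the radial projection of $\nabla V(U)\setminus\{\zeta\}$ from $\zeta$. Then $\mathcal H^{k+1}(Y)=0$. By the estimate, a dense set of $(k+1)$-dimensional subspaces $\Pi_0$ satisfy

$$\nabla V(U)\cap(\zeta+\Pi_0^\perp)=\{\zeta\}.$$

The restriction of $V$ to $\Pi=x+\Pi_0$ has null gradient range, and its contact set through $x$ is exactly $K\cap\Pi$. Theorem 2.7 gives (3.1) for these planes. It holds for all planes by Carathéodory's theorem and the compactness of $K\cap\operatorname{bdry}\Omega$.

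For (b), let $0<t<\rho$. By (a), the set $K\cap\{|y-x|=t\}$ meets every $(k+1)$-plane through $x$. Its $\mathcal H^{n-k-1}$ measure is therefore at least a constant times $t^{n-k-1}$. This is clear when $k=n-1$, and otherwise follows from the covering estimate with $j=n-k-1$. Now integrate in $t$, using Eilenberg's coarea inequality.

For (c), take distinct $a,b\in D$, and let $\Pi$ be the product of their line with $\mathbf R^k$. Choose a bounded open set $D'$, with closure in $D$, that meets this line in the open segment from $a$ to $b$ and whose boundary meets it only at $a$ and $b$. Choose a bounded open set $N'\supset\varphi(\overline{D'})$ with closure in $N$. For $\Omega=D'\times N'$, the set $K\cap\Pi\cap\operatorname{bdry}\Omega$ consists of $(a,\varphi(a))$ and $(b,\varphi(b))$. By (3.1), $\varphi$ is affine on $[a,b]$.

For (d), let the hyperplanes be $\{s\}\times\mathbf R^{n-1}$. Consider the countably many cylinders $I\times N$ with closure in $U$, formed from a rational open interval and a rational open ball, for which $K$ misses $\overline I\times\operatorname{bdry}N$. For each one, let $S$ be the set of $s\in I$ such that $K\cap(\{s\}\times N)$ is a single point. Every point isolated in its section occurs in this way.

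Suppose that $s'<s<s''$ all belong to $S$, and put $\Omega=(s',s'')\times N$. Then $K\cap\operatorname{bdry}\Omega$ consists of two points. By (a), $K\cap\Omega$ is a nonempty relatively closed subset of the open segment joining them. It is the whole segment, since otherwise (a) would fail for a small ball about an endpoint of a complementary interval. Each cylinder therefore contributes at most two exceptional points, from the least and greatest elements of $S$.

Finally, suppose that $K$ has $\sigma$-finite length, and take a small closed ball about $x\in K$. The component of $x$ in the part of $K$ inside this ball reaches the sphere. Otherwise $x$ would lie in a compact relatively open piece of $K$, and a thin neighbourhood of that piece would contradict (a). Hence this component projects onto a nondegenerate interval in some coordinate axis. By Eilenberg's inequality, almost every section of $K$ orthogonal to that axis is countable. Isolated points are dense in such a section, by Baire's theorem. The doubled ball thus contains uncountably many points isolated in their sections, and they cannot all be exceptional. ∎

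A proximal inequality at a single point makes Theorems 2.7 and 2.8 quantitative. We write $|\Gamma|$ for the Lebesgue measure of $\Gamma$.

THEOREM 3.3. *Let $V$ be locally Lipschitz on $x+2RB\subset\mathbf R^n$, and suppose that on this ball*

$$V(y)\ge V(x)+\langle\zeta,y-x\rangle-\sigma|y-x|^2.$$

*For $0<\epsilon\le\sigma R$ put*

$$A=\{y:\ R\le|y-x|<2R,\ \partial V(y)\cap(\zeta+\epsilon B)\ne\emptyset\},\qquad\Gamma=\partial V(x+R\overline B)\cap(\zeta+\epsilon B).$$

(a) *If $A$ is empty, then $\Gamma$ contains a ball of radius $\rho_0=2^{-n-10}n^{-2}\epsilon^2/(\sigma R)$.*

(b) *If $A$ is nonempty, then, with $C_n$ depending only on $n$,*

$$\operatorname{dist}(x,\operatorname{co}A)\le\max\Big\{\frac\epsilon\sigma,\ C_n\frac{\sigma R^2}{\epsilon^2}|\Gamma|^{1/n}\Big\}.$$

PROOF. Assume $x=0$, $V(0)=0$ and $\zeta=0$. Put

$$\delta=\epsilon/4,\qquad r=\delta/(2n\sigma),\qquad\beta=\delta r/(2n).$$

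Let $\xi_0,\dots,\xi_n$ be the vertices of a regular simplex inscribed in the sphere of radius $\delta$ about $0$. Then $\max_j\langle-\xi_j,y\rangle\ge\delta|y|/n$, and (2.1) holds.

In case (a) put $\ell\equiv1$ and $\lambda=1$. In case (b) we may assume that $h=\operatorname{dist}(0,\operatorname{co}A)$ exceeds $\epsilon/\sigma$. Choose a unit vector $e$ with $\langle e,y\rangle\le-h$ on $A$, and put

$$\ell(y)=\frac{h+\langle e,y\rangle}{4R},\qquad\lambda=\frac h{8R}.$$

In either case let $\kappa(y)=\max\{0,\min\{\ell(y),2-|y|/R\}\}$. This function takes values in $[0,1]$ and has Lipschitz rank $1/R$. It vanishes on $A$ and outside $2RB$, equals $\max\{\ell,0\}$ on $RB$, and is at least $\lambda$ on $r\overline B$. Proposition 2.6, with $2R$ in place of $R$, gives a ball $W$ of radius $\tau/(4R)=\lambda\rho_0$.

Suppose that $\xi\in W$ and $s\in[0,\beta]$ satisfy (2.4), with approximating points $y_i\in M$. Since $|\xi|+s/R\le3\delta<\epsilon$, the set $\partial V(y_i)$ meets $\epsilon B$ for large $i$. As $y_i\notin A$, we have $|y_i|<R$, so $\kappa=\ell$ near $y_i$. Passing to the limit gives $\xi+s\nabla\ell\in\Gamma$.

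In case (a) this says that $W\subset\Gamma$. In case (b), every line through $W$ parallel to $e$ meets $\Gamma$ in length at least $\tau/(4R)=\lambda\rho_0$. By Fubini's theorem, $|\Gamma|$ is at least a dimensional constant times $(\lambda\rho_0)^n$. Solving for $h$ gives the estimate. ∎

REMARK 4. For $n\ge2$ the order $\epsilon^2/(\sigma R)$ in (a) cannot be improved. Fix a smooth function $g$ on $\mathbf R\times\mathbf R^{n-1}$ with $\nabla g(0)=0$ and $g(y)=y_1$ for $|y|\ge1$. For $0<a\le R$ let $V(y)=\epsilon a\,g(y_1/a,y'/R)$. The hypotheses of (a) hold at $x=0$, $\zeta=0$, with $\sigma$ a fixed multiple of $\epsilon/a$. The whole gradient range lies within $O(\epsilon a/R)=O(\epsilon^2/(\sigma R))$ of a line.
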